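# Decentralized Opacity Enforcing Control using Shared Coins: The Decidable Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the enforcement of current-state opacity on a finite discrete-event system by several supervisors whose policies are known to the intruder. The supervisors do not communicate, their decisions are fused by conjunction, and non-blockingness is not required. They may toss coins, each visible to a fixed group of supervisors and hidden from the intruder. For every distribution of sensors and coins, we determine whether the existence of a solution is decidable.

Call a plant *clocked* if every cycle carrying an observation contains an event seen by everybody. For clocked plants, the problem is decidable if and only if any two parties with incomparable information share a coin. For arbitrary plants, it is decidable if and only if, in addition, the supervisors' sensors are nested and every supervisor with a sensor that the intruder lacks holds a coin. In particular, on clocked plants with an intruder that sees only public events, pairwise coins make synthesis decidable for arbitrary private sensors. The time is then doubly exponential for a fixed number of supervisors. In contrast, two independent coins make the problem undecidable even when all parties observe the same events.

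## I. Introduction

Opacity requires that an observer can never be certain that a system is in a secret state. Enforcing it by supervisory control is difficult when the policy is public, since the intruder's estimate then depends on the policy being designed.

For one deterministic supervisor, the known solutions restrict the event sets. In [2], the supervisor observes all controllable events and everything the intruder observes. In [3], the two parties observe the same events, and [5] covers an intruder that observes more. Incomparable observations are handled in [4] for an intruder that does not know the policy. The general problem with a known policy is listed as open in [5], [6].

Xie, Yin and Li [1] proposed letting the supervisor choose its decisions by tossing a coin. For one supervisor that observes the same events as the intruder, they showed that this enforces opacity on strictly more plants, and gave a doubly exponential algorithm.

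A coin is also a source of information. With several supervisors, one must ask who sees it. Incomparable information is the usual obstacle to distributed synthesis. It makes non-blocking decentralized control undecidable [8], [9], and in reactive synthesis an architecture is undecidable exactly when it contains an *information fork* [10], [11].

In this paper, we show that for opacity a shared coin removes this obstacle on clocked plants, and that nothing else in the architecture does. We also give the exact criterion for arbitrary plants. Both are stated in Theorem 1. The table lists some consequences; controllable events may be unobservable throughout.

| Setting | No coins | One private coin each | Pairwise shared coins |
|---|---|---|---|
| Two or more supervisors; all parties observe the same events | decidable | undecidable | decidable |
| Two or more supervisors with private sensors; the intruder sees only public events; clocked plants | undecidable | undecidable | decidable |
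| One supervisor that observes more than the intruder; arbitrary plants | undecidable | decidable | not applicable |

Thus non-determinism can both restore and destroy decidability. The theorem also implies that the one-supervisor problem with incomparable observations is undecidable.

The positive results rest on two facts. First, an alibi for a secret behavior is a single string. A coin can announce that string, and each supervisor can disable all its events once its observation contradicts the announcement. Second, no coin needs to be common to all supervisors, since a supervisor whose pairwise coins disagree can also disable all its events.

Several tools come from earlier work.

- The two-level information state is that of [1]. Our scripts combine the least permissive decentralized supervisors of [7] with prescriptions in the style of [13].
- The synthesis procedures use narrowing of tree automata [14] and a finite-tree argument for well-structured systems [15].
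- The undecidability proofs use the two-process idea of [10], the chains of witnesses used for hyperproperties in [16], and the budget construction for unreliable counters in [17].

Partially shared randomness is studied in [12] for winning probabilities in concurrent games. Here, as in [1], only the possible outcomes of the coins matter.

Section II fixes notation, and Section III formulates the problem and the main theorem. Section IV constructs the information state. Section V gives the synthesis procedures, Section VI proves undecidability in all remaining cases, and Section VII concludes.

## II. Preliminaries

### A. System Model

Let $G=(X,\Sigma,\delta,x_0)$ be a deterministic finite automaton with a partial transition function and all states reachable. It generates $\mathcal L(G)$, and we write $\delta(u)$ for $\delta(x_0,u)$. For $B\subseteq\Sigma$, the projection $P_B$ erases the events outside $B$.

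There are $k+1$ *parties*: the intruder $0$ and the supervisors $1,\dots,k$. Party $i$ observes $\Sigma_i\subseteq\Sigma$, and $P_i=P_{\Sigma_i}$. Supervisor $i$ controls an arbitrary set $\Sigma_{c,i}\subseteq\Sigma$. An event is *public* if all parties observe it and *hidden* if none does. The secret states form a set $X_S\subseteq X$. A *plant* consists of $G$ and these sets.

**Definition 1.** A plant is *clocked* if every closed path that contains a non-hidden event contains a public event.

In a clocked plant, a path without public events has fewer than $|X|$ non-hidden events. All plants in the setting of [1] are clocked. So are the activity-loop-free timed systems of [18] when the tick is public.

### B. Decentralized Supervisory Control

A *local policy* of supervisor $i$ is a map $f_i:\Sigma_i^*\to2^{\Sigma_{c,i}}$ giving the events it enables. For $f=(f_1,\dots,f_k)$, the language $\mathcal L(f/G)$ contains $\epsilon$. It contains $u\sigma$ if and only if

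- $u\in\mathcal L(f/G)$ and $u\sigma\in\mathcal L(G)$; and
- $\sigma\in f_i(P_i(u))$ for every $i$ with $\sigma\in\Sigma_{c,i}$.

This language is monotone in $f$ under pointwise inclusion.

### C. Opacity

A language $K\subseteq\mathcal L(G)$ is *opaque* if for every $u\in K$ there is $u'\in K$ with $P_0(u')=P_0(u)$ and $\delta(u')\notin X_S$. Requiring $u'\in K$ expresses that the intruder knows the policies. Any union of opaque languages is opaque.

## III. Enforcing Opacity using Non-deterministic Teams

### A. Motivating Example

**Example 1.** Let $G$ generate the prefixes of
$$o_1,\qquad o_2,\qquad a_1b_2o_3,\qquad a_1b_1o_1,\qquad a_2b_2o_2 ,$$
where exactly the first three strings lead to secret states. The events $o_j$ are public and uncontrollable. The events $a_j$ and $b_j$ are hidden, and are controlled by supervisors 1 and 2, respectively.

The strings $o_1$ and $o_2$ cannot be prevented, so $a_1b_1o_1$ and $a_2b_2o_2$ must remain possible. Hence supervisor 1 must sometimes enable $a_1$, and supervisor 2 must sometimes enable $b_2$. With no coins or with independent coins, they may do so together, and $o_3$ reveals the secret. With a shared coin $j\in\{1,2\}$, they enable just $a_j$ and $b_j$, and the system is opaque.

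### B. Non-deterministic Teams

We identify a *coin* with the non-empty set of supervisors that hold it. Let $\mathcal C$ be a family of coins.

**Definition 2.** A *team* $S$ consists of a non-empty set $\Omega_C$ for each $C\in\mathcal C$, and local policies $S^\omega=(S_1^\omega,\dots,S_k^\omega)$ for each *outcome* $\omega\in\prod_C\Omega_C$. The policy $S_i^\omega$ depends only on the values $\omega_C$ with $i\in C$. The closed-loop language is
$$\mathcal L(S/G)=\bigcup_\omega\mathcal L(S^\omega/G).$$

The value $\omega_C$ stands for all tosses of coin $C$, so $\Omega_C$ may be infinite. A supervisor that holds no coin is deterministic.

**Remark 1.** With one supervisor, one coin and $\Sigma_1=\Sigma_0$, teams generate the same languages as the non-deterministic supervisors of [1], with arbitrary non-empty decision sets. In one direction, an outcome fixes a choice after every decision history. In the other, the supervisor offers after each history the decisions of all outcomes consistent with it.

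### C. Architectures and the Main Theorem

We identify a *sensor* with the set of parties that hold it.

**Definition 3.** An *architecture* is a triple $(k,\mathcal S,\mathcal C)$, where $\mathcal C$ is a family of coins and $\mathcal S$ is a family of sensors containing $\emptyset$ and $\{0,\dots,k\}$. A plant *fits* the architecture if $\{i:\sigma\in\Sigma_i\}\in\mathcal S$ for every event $\sigma$.

**Problem 1.** For a fixed architecture, given a plant that fits it, decide whether there is a team $S$ such that $\mathcal L(S/G)$ is opaque. Such a team is a *solution*.

**Definition 4.** Write $i\preceq j$ if party $j$ holds every sensor and every coin that party $i$ holds. A *fork* is a pair of parties that are incomparable under $\preceq$. It is *bridged* if the two parties hold a common coin.

A fork involving the intruder is never bridged. Consider the following conditions.

- **C1.** Every fork is bridged.
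- **C2.** Of any two supervisors, one holds all sensors of the other.
- **C3.** Every supervisor that holds a sensor not held by the intruder also holds a coin.

**Theorem 1.** *Fix an architecture.*

1. *Problem 1 is decidable for clocked plants if and only if C1 holds.*
2. *Problem 1 is decidable for arbitrary plants if and only if C1, C2 and C3 hold.*

*In the decidable cases, a finite-state solution can be computed whenever a solution exists.*

Here *finite-state* means that each coin is a sequence of draws from a finite set, and each supervisor is a finite automaton reading its observations and draws.

## IV. Information State of a Team

Throughout Sections IV and V we assume C1. Let $R$ be the set of supervisors that hold a coin. The other parties, including the intruder, are *coinless*.

### A. From Pairwise Coins to a Common Choice

**Lemma 1.** *Any two members of $R$ share a coin. The distinct alphabets of the coinless parties form a chain $\Lambda_1\subset\dots\subset\Lambda_h$, and $\Lambda_h\subseteq\Sigma_i$ for every $i\in R$.*

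*Proof.* Two incomparable members of $R$ share a coin by C1. If $i\preceq j$ in $R$, then $j$ holds the coins of $i$. A coinless party $d$ belongs to no bridged fork, so it is comparable with every party. For $i\in R$ we cannot have $i\preceq d$, hence $d\preceq i$. ∎

Put $\Lambda=\Lambda_h$. The set $\Lambda_1$ consists of the public events. We write $g$ for a tuple of policies of the coinless supervisors, and $f$ for a tuple of policies of the members of $R$.

**Lemma 2.** *For every $g$ and every non-empty set $\mathcal F$ of tuples $f$, there is a team $S$ with coinless part $g$ such that*
$$\mathcal L(S/G)=\bigcup_{f\in\mathcal F}\mathcal L((g,f)/G),$$
*and each $(g,f)$ with $f\in\mathcal F$ equals $S^\omega$ for some outcome $\omega$.*

*Proof.* Let $\Omega_C=\mathcal F$ for every coin. If all coins of $i\in R$ show the same $f$, then $i$ uses $f_i$. Otherwise it always enables the empty set.

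Fix an outcome. By Lemma 1, all supervisors in the first case see the same $f$. By monotonicity, the resulting language is contained in $\mathcal L((g,f)/G)$ for some $f\in\mathcal F$. When all coins show $f$, the policies are exactly $(g,f)$. ∎

### B. Plans and Scripts

The events of $\Lambda$ divide a string into *rounds*. All members of $R$ see the round boundaries, and the coinless supervisors keep their decisions during a round. Let $\Sigma_R=\bigcup_{i\in R}\Sigma_i$.

**Definition 5.** A *plan* is a tuple $\pi=(z,(\varphi_i)_{i\in R})$, where $z\in(\Sigma_R\setminus\Lambda)^*$ and $\varphi_i$ maps each prefix of $P_i(z)$ to a subset of $\Sigma_{c,i}$. When treating clocked plants, we admit only plans with $|z|<|X|$. A *script* $F$ assigns a plan to each $s\in\Lambda^*$.

A script defines local policies $f^F$ as follows. Each $i\in R$ is initially *active*. In the round following $s\in\Lambda^*$, it uses the plan $F(s)$. While it is active and its observation $t$ within the round is a prefix of $P_i(z)$, it enables $\varphi_i(t)$. It becomes inactive if $t$ ceases to be such a prefix, or if the round ends with $t\ne P_i(z)$. An inactive supervisor stays inactive and enables nothing.

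Write $\mathcal L(g,F)=\mathcal L((g,f^F)/G)$.

**Lemma 3.** *If $w\in\mathcal L((g,f)/G)$, then $w\in\mathcal L(g,F)\subseteq\mathcal L((g,f)/G)$ for some script $F$.*

*Proof.* Write $w=v_0\sigma_1v_1\cdots\sigma_nv_n$ with $\sigma_j\in\Lambda$ and $v_j\in(\Sigma\setminus\Lambda)^*$. Let $w_j$ be the prefix of $w$ preceding $v_j$. Define $F(\sigma_1\cdots\sigma_j)$ by
$$z=P_{\Sigma_R}(v_j),\qquad \varphi_i(t)=f_i(P_i(w_j)t).$$
If the plant is clocked, then $|z|<|X|$. To all other strings assign the plan with $z=\epsilon$ that enables nothing.

Then $f_i^F$ agrees with $f_i$ on the prefixes of $P_i(w)$ and is empty elsewhere. This gives both assertions. ∎

By Lemmas 2 and 3, the languages of teams with coinless part $g$ are exactly the unions of non-empty families of languages $\mathcal L(g,F)$.

### C. Micro-States and Macro-States

Under a script, a supervisor carries only one bit of private observation from one round to the next: whether it is active. We therefore define a *micro-state* as a subset of $X\times2^R$, and a *macro-state* as a set of non-empty micro-states.

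Let $\gamma_g(s)\subseteq\Sigma$ be the set of events that no coinless supervisor disables after $s\in\Lambda^*$.

Let $\gamma\subseteq\Sigma$, and let $\pi=(z,(\varphi_i))$ be a plan. A string $u\in(\Sigma\setminus\Lambda)^*(\Lambda\cup\{\epsilon\})$ is *executable from $(x,A)$* under $\gamma$ and $\pi$ if

- $\delta(x,u)$ is defined and $u\in\gamma^*$; and
- for every prefix $v\sigma$ of $u$ and every $i\in R$ with $\sigma\in\Sigma_{c,i}$, we have $i\in A$, the string $P_i(v)$ is a prefix of $P_i(z)$, and $\sigma\in\varphi_i(P_i(v))$.

For a micro-state $m$ and $\sigma\in\Lambda$, define
$$UR(m,\gamma,\pi)=\{\delta(x,v): v\text{ is executable from }(x,A)\in m\},$$
$$NX_\sigma(m,\gamma,\pi)=\{(\delta(x,v\sigma),A_v): v\sigma\text{ is executable from }(x,A)\in m\},$$
where $v$ ranges over $(\Sigma\setminus\Lambda)^*$ and $A_v=\{i\in A:P_i(v)=P_i(z)\}$.

For a script $F$, put
$$m_F(\epsilon)=\{(x_0,R)\},\qquad m_F(s\sigma)=NX_\sigma(m_F(s),\gamma_g(s),F(s)).$$
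By induction on $s$, the set $m_F(s)$ lists the possible pairs of plant state and active set at the start of the round following $s$. Consequently,
$$\{\delta(u):u\in\mathcal L(g,F),\ P_\Lambda(u)=s\}=UR(m_F(s),\gamma_g(s),F(s)).\tag{1}$$

**Definition 6.** A tuple $(\mathbf m,\gamma,Y,(\mathbf m_\sigma)_{\sigma\in\Lambda})$ is a *macro-transition* if one can assign a non-empty set $d(m)$ of plans to each $m\in\mathbf m$ so that
$$Y=\bigcup_{m\in\mathbf m,\ \pi\in d(m)}UR(m,\gamma,\pi),$$
$$\mathbf m_\sigma=\{NX_\sigma(m,\gamma,\pi):m\in\mathbf m,\ \pi\in d(m)\}\setminus\{\emptyset\}.$$
A *run for $g$* assigns to every $s\in\Lambda^*$ a macro-transition $(\mathbf m(s),\gamma_g(s),Y(s),(\mathbf m(s\sigma))_\sigma)$, with $\mathbf m(\epsilon)=\{\{(x_0,R)\}\}$.

The *effect* of a plan is the finite table of its values of $UR$ and $NX_\sigma$ for all singleton micro-states and all $\gamma$. Macro-transitions depend on plans only through their effects. Fix a finite ordered set $\Pi$ containing one plan for each effect that occurs.

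### D. Properties of the Information State

**Proposition 1.** *Fix $g$. The maps $Y$ arising from runs for $g$ are exactly the maps*
$$s\mapsto\{\delta(u):u\in\mathcal L(S/G),\ P_\Lambda(u)=s\}$$
*arising from teams $S$ with coinless part $g$.*

*Proof.* Write the language of a given team as a union over a non-empty set $\mathcal F$ of scripts. Put
$$\mathbf m(s)=\{m_F(s):F\in\mathcal F\}\setminus\{\emptyset\},\qquad d_s(m)=\{F(s):F\in\mathcal F,\ m_F(s)=m\}.$$
This defines a run, and (1) identifies $Y(s)$.

Conversely, take a run with witnesses $d_s(m)\subseteq\Pi$. For each sequence $\theta\in\Pi^{\mathbb N}$, define a script $F_\theta$ recursively. Let $m=m_{F_\theta}(s)$. If $m$ is empty, use the first plan of $\Pi$. Otherwise $m\in\mathbf m(s)$ by induction. In that case use $\theta_{|s|}$ if it belongs to $d_s(m)$, and the first plan of $d_s(m)$ if it does not.

The micro-state $m_{F_\theta}(s)$ depends only on $\theta_0,\dots,\theta_{|s|-1}$. By induction on $s$, every pair $m\in\mathbf m(s)$, $\pi\in d_s(m)$ therefore occurs for some $\theta$. Apply Lemma 2 to the scripts $F_\theta$ and use (1). ∎

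Call $g$ together with a run for $g$ a *winning pair* if, for every $t\in\Sigma_0^*$, the set
$$E(t)=\bigcup_{s\in\Lambda^*:\ P_0(s)=t}Y(s)$$
is empty or contains a non-secret state. By Proposition 1, Problem 1 has a solution if and only if a winning pair exists. The pair is *finite-state* if the policies in $g$ and the run are computed by finite automata with output.

**Lemma 4.** *A finite-state winning pair yields a finite-state solution.*

*Proof.* Fix one witness $d$ for each macro-transition. Each coin draws an element of $\Pi$ at the start of every round. As long as all its coins have produced the same sequence $\theta$, a member of $R$ follows $F_\theta$. From the first disagreement on, it enables nothing. It needs to store only the state of the automaton for the run, the micro-state, the plan, its position in the plan, and whether it is active.

Suppose $R\ne\emptyset$ and fix an outcome. Choose $j\in R$ whose coins agree for longest, and let $\theta$ be the sequence of one of its coins. Every $i\in R$ shares a coin with $j$, so $i$ follows $F_\theta$ until its own first disagreement. The outcome thus generates a subset of $\mathcal L(g,F_\theta)$. Equality holds when all coins produce $\theta$. Hence the team has the language constructed in Proposition 1. ∎

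**Lemma 5.** *The set $\Pi$ can be computed if the plant is clocked, or if the alphabets $\Sigma_i$, $i\in R$, form a chain.*

*Proof.* In the clocked case, list the finitely many plans and compute their effects by graph search.

In the other case, encode a plan as $\kappa_0z_1\kappa_1\cdots z_n\kappa_n$, where $\kappa_l=(\varphi_i(P_i(z_1\cdots z_l)))_{i\in R}$. The codes form a regular language: component $i$ may change only across an event of $\Sigma_i$. We show that each assertion that a given element belongs to a given entry of the effect is a regular property of the code.

A non-deterministic automaton guesses an executable string from $(x,A)$. After guessing $v$ and reading the code up to $\kappa_l$, it stores $\delta(x,v)$, $\kappa_l$ and
$$B=\{i\in A:P_i(v)\text{ is a prefix of }P_i(z)\}.$$
It maintains $P_i(v)=P_i(z_1\cdots z_l)$ for all $i\in B$. These data determine whether the next guessed event $\sigma$ is permitted. If $\sigma\notin\Lambda$, it repeats the first applicable step below, where $i$ is a member of $B$ with the largest alphabet.

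1. If $B$ is empty or $\sigma\notin\Sigma_i$, stop.
2. If $z_{l+1}$ exists and is outside $\Sigma_i$, advance $l$.
3. If $z_{l+1}=\sigma$, advance $l$ and stop.
4. Remove $i$ from $B$.

In step 2, no member of $B$ observes the skipped event. In step 4, $P_i(v\sigma)$ is not a prefix of $P_i(z)$. The invariant is thus restored for $v\sigma$. If $\sigma\in\Lambda$, the automaton reads the rest of the code, and $A_v$ consists of the members of $B$ that observe none of its events.

The codes with a given effect therefore form a computable Boolean combination of regular languages. Test each combination for emptiness and pick a member. ∎

## V. Synthesis of Opacity Enforcing Teams

### A. No Coinless Supervisor Observes More than the Intruder

Here $\Lambda=\Sigma_0$, so $E(t)=Y(t)$.

A *tree automaton over $B$* has finitely many states, some of them initial, and finitely many transitions $(q,a,(q_\sigma)_{\sigma\in B})$, where $a$ is a label. A run on a labeling of $B^*$ chooses a transition with the correct label at each node. The state at the root must be initial, and the state at each $\sigma$-child must be $q_\sigma$. A labeling is *accepted* if it has a run. The next lemma is a form of narrowing [14].

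**Lemma 6.** *Given a tree automaton over $B$ and $B'\subseteq B$, one can construct a tree automaton over $B'$ that accepts a labeling $\ell$ exactly when the first accepts $\ell\circ P_{B'}$. A finite-state run of the second yields a finite-state run of the first.*

*Proof.* The new states are sets $N$ of old states, and $N$ is initial if it contains an initial state. Include $(N,a,(N_\sigma)_{\sigma\in B'})$ if every $q\in N$ has a transition $(q,a,(q_\sigma)_{\sigma\in B})$ with $q_\sigma\in N_\sigma$ for $\sigma\in B'$ and $q_\sigma\in N$ otherwise.

Given an old run, assign to $t$ the set of states at all nodes $s$ with $P_{B'}(s)=t$. This gives a new run. Conversely, fix a witness for each new transition and each $q\in N$. Following these witnesses from the root gives an old run whose state at $s$ belongs to the set at $P_{B'}(s)$. This needs only the old state as additional memory. ∎

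**Theorem 2.** *Assume C1 and $\Lambda=\Sigma_0$. If the plant is clocked or C2 holds, one can decide whether a winning pair exists and, if so, compute a finite-state one.*

*Proof.* Compute the macro-transitions by Lemma 5 and delete those with $\emptyset\ne Y\subseteq X_S$. Label each remaining transition with every tuple of decisions of the coinless supervisors that gives its set $\gamma$. The resulting tree automaton over $\Lambda_h$ accepts $s\mapsto(g_i(P_i(s)))_i$ exactly when $g$ belongs to a winning pair.

Proceed for $j=h,\dots,1$. The decisions of supervisors with alphabet $\Lambda_j$ are unconstrained functions on $\Lambda_j^*$, so erasing them from the labels quantifies them existentially. If $j>1$, the remaining decisions depend only on the projection to $\Lambda_{j-1}$, and we apply Lemma 6.

The last automaton has no labels, and it has a run exactly when a winning pair exists. Repeatedly delete states with no transition and transitions with a deleted successor. A run exists exactly when an initial state survives. Choosing one transition per surviving state gives a finite-state run. Lemma 6 lifts it through the levels, and the erased decisions are read from the chosen transitions. ∎

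When every supervisor has a coin, we obtain a complexity bound and a largest solution.

**Corollary 1.** *Suppose that every supervisor holds a coin, any two share one, and $\Sigma_0\subseteq\Sigma_i$ for all $i$. Suppose also that the plant is clocked or that $\Sigma_1,\dots,\Sigma_k$ form a chain. Then, for fixed $k$, solvability is decidable in doubly exponential time. If a solution exists, the following hold.*

1. *Some solution $S^\uparrow$ generates a language containing that of every solution.*
2. *The language $O^\uparrow=P_0(\mathcal L(S^\uparrow/G))$ is regular, and an automaton for it can be computed.*
3. *A tuple $f$ of local policies is used in some outcome of some solution if and only if $P_0(\mathcal L(f/G))\subseteq O^\uparrow$.*

*Proof.* The conclusions of Lemma 1 hold with $h=1$ and $\Lambda=\Sigma_0$, and only $\gamma=\Sigma$ is needed. There are exponentially many micro-states and effects. In Lemma 5, we list exponentially many plans, or determinize polynomially many automata of at most exponential size. There are doubly exponentially many macro-states and assignments $d$, and the deletion procedure is polynomial in their number.

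For (1), apply Lemma 2 to all tuples used by all solutions. The union of their languages is opaque.

For (2), every finite path through surviving macro-transitions extends to a winning run. By Proposition 1, $t\in O^\uparrow$ exactly when such a path along $t$ leads from the initial macro-state to a non-empty one.

In (3), necessity follows from (1). For sufficiency, add $f$ to the tuples used in (1). Every added string has the same observation as a non-secret string of $\mathcal L(S^\uparrow/G)$. ∎

Thus a nominal decentralized controller can be embedded in an opaque team exactly when it satisfies one regular safety specification.

### B. Clocked Plants

Now a coinless supervisor may observe more than the intruder. Two of its histories can then have the same macro-state and still supply different alibis, so we must keep track of multiplicities.

A quasi-order is a *well-quasi-order* if every infinite sequence has an earlier term below a later one. We use these standard facts about better-quasi-orders (bqos) [19], [20].

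- Finite quasi-orders are bqos, and every bqo is a well-quasi-order.
- Subsets and finite products of bqos are bqos.
- Finite sequences over a bqo form a bqo under termwise embedding into a subsequence.
- Subsets of a bqo form a bqo under domination, where $D\le D'$ if every element of $D$ is below an element of $D'$.

Consider finite ordered trees with a fixed number of levels, whose leaves all lie on the last level and carry macro-states. A *covering* $\eta:T'\to T$ preserves levels and leaf labels, and maps the children of each node *onto* the children of its image.

**Lemma 7.** *Every infinite sequence of such trees has terms $T$ and $T'$, with $T'$ later, that admit a covering $T'\to T$.*

*Proof.* We define a bqo $\sqsubseteq$ by induction on the number of levels. For one level, it is equality of labels. Otherwise, view a tree as the list of subtrees of its root. Let $T\sqsubseteq T'$ if

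- (a) the list $T$ embeds termwise into a subsequence of $T'$; and
- (b) every member of $T'$ is above some member of $T$.

Let $D(T)$ be the set of trees that are above no member of $T$. This set is downward closed, so (b) says that $D(T')$ dominates $D(T)$. The listed facts show that $\sqsubseteq$ is a bqo.

If $T\sqsubseteq T'$, map the members of $T'$ used in (a) to their partners, and map the others by (b). Continuing recursively gives a covering. ∎

**Lemma 8.** *If a clocked plant has a winning pair, it has a finite-state one.*

*Proof.* Fix a winning pair. Let $Z=\{s:\mathbf m(s)\neq\emptyset\}$ and $Z_j=P_{\Lambda_j}(Z)$. The set $Z$ is prefix-closed and equals $\{s:Y(s)\ne\emptyset\}$. By Proposition 1, $Z\subseteq P_\Lambda(\mathcal L(G))$. Call a string *complete* if it is empty or ends with a public event.

*Trees.* For $p\in Z_1$, define a tree $T_p$ with $h$ levels. Its nodes on level $j$ are the complete strings in $Z_j$ with public projection $p$. Parents are given by projection, and a leaf $s$ has label $\mathbf m(s)$. Every node has a leaf below it, because $Z$ is prefix-closed.

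Call $p'\in Z_1$ a *cut* if there is a covering $T_{p'}\to T_p$ for a proper prefix $p$ of $p'$, and no proper prefix of $p'$ has this property. Fix one such covering $\eta$ for each cut. Let $U$ consist of the strings of $Z_1$ that have no cut as a prefix. By Lemma 7 and König's lemma, $U$ is finite. Since the plant is clocked, each set
$$U_j=\{t\in Z_j:P_{\Lambda_1}(t)\in U\}$$
is finite.

*Folding.* Define an automaton with states $U_j$ and initial state $\epsilon$. From $t$, on $\sigma\in\Lambda_j$, it acts as follows.

- If $t\sigma\notin Z_j$, the transition is undefined.
- If $t\sigma\in U_j$, it moves to $t\sigma$.
- Otherwise $\sigma$ is public and $t\sigma$ is a node of the tree of a cut. It moves to $\eta(t\sigma)$.

Let $\psi_j(t)$ be the state reached on input $t$. Coverings preserve ancestors, so induction on $s$ gives
$$\psi_j(P_{\Lambda_j}(s))=P_{\Lambda_j}(\psi_h(s))\quad\text{whenever }\psi_h(s)\text{ is defined}.\tag{2}$$

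For a coinless supervisor $i$ with $\Sigma_i=\Lambda_j$, let $g_i'(t)=g_i(\psi_j(t))$, or $\emptyset$ if $\psi_j(t)$ is undefined. At $s\in\Lambda^*$, use the macro-transition that the old run uses at $\psi_h(s)$. If $\psi_h(s)$ is undefined, use the transition from the empty macro-state with $\gamma=\gamma_{g'}(s)$. By (2) and the preservation of leaf labels, this is a finite-state run for $g'$.

*Opacity.* Let $\Sigma_0=\Lambda_e$. We claim that if $\psi_e(t)$ is defined, then every $r\in Z$ with $P_0(r)=\psi_e(t)$ equals $\psi_h(s)$ for some $s$ with $P_0(s)=t$.

We use induction on the number of public events in $t$. Write $t=t_1v$ and $r=r_1v'$, where $t_1,r_1$ are complete and $v,v'$ have no public event. Then $P_0(r_1)=\psi_e(t_1)$ and $P_0(v')=v$. It suffices to find $s_1$ with $P_0(s_1)=t_1$ and $\psi_h(s_1)=r_1$, since we can then take $s=s_1v'$.

If $t_1=\epsilon$, then $r_1=\epsilon$ and we take $s_1=\epsilon$. Otherwise $t_1=t_2\sigma$ with $\sigma$ public, and $\psi_e(t_1)=\eta(\psi_e(t_2)\sigma)$, where $\eta$ is a chosen covering or the identity. Since $\eta$ is onto at every node, $r_1=\eta(r_2\sigma)$ for some leaf $r_2\sigma$ at or below $\psi_e(t_2)\sigma$. By induction, $r_2=\psi_h(s_2)$ with $P_0(s_2)=t_2$. Take $s_1=s_2\sigma$. This proves the claim.

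By the claim and (2), the new estimate at $t$ is $E(\psi_e(t))$ if $\psi_e(t)$ is defined, and is empty otherwise. The new pair is therefore winning. ∎

**Theorem 3.** *Assume C1. For clocked plants, one can decide whether a winning pair exists and, if so, compute a finite-state one.*

*Proof.* Compute the macro-transitions by Lemma 5, and run two searches in parallel.

The first enumerates finite-state candidates. A product construction checks that a candidate is a run for its policies, and a subset construction checks the sets $E(t)$. By Lemma 8, this search succeeds if a winning pair exists.

For the second, regard each decision $g_i(t)$ and the macro-transition at each $s$ as a variable with a finite range. Each condition on a run involves finitely many variables. In $E(t)$, only strings $s\in P_\Lambda(\mathcal L(G))$ contribute. These have length less than $(|t|+1)|X|$, so the condition on $E(t)$ also involves finitely many variables. If no winning pair exists, compactness gives a finite unsatisfiable set of conditions. The second search enumerates finite sets of conditions until it finds one. ∎

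Condition C3 implies $\Lambda=\Sigma_0$. Theorems 2 and 3, together with Lemma 4, therefore prove all positive assertions of Theorem 1.

## VI. Necessity of the Conditions

### A. Test Plants

Each reduction specifies three disjoint regular languages: *demands*, *alibis* and *forbidden strings*. Demands and alibis end with a query event, written $?$, $?_1$, $?_2$ or $?_3$. Forbidden strings end with $\bot$. These events are public and uncontrollable, and occur in no other position.

The plant generates all prefixes of the three languages. Exactly the demands and the forbidden strings lead to secret states. A team is then a solution if and only if

- its language contains no forbidden string; and
- for each demand in its language, that language contains an alibi with the same image under $P_0$.

Events are uncontrollable unless stated otherwise, and supervisors that are not mentioned control nothing.

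### B. Unbridged Forks

Given a finite set $\Delta$ of tiles and horizontal and vertical constraints $H,V\subseteq\Delta^2$, it is undecidable whether the plane can be tiled [21]. By compactness, this is equivalent to tiling arbitrarily large squares.

For $c,c'\in\Delta^*$, write $c\to c'$ if $|c'|=|c|+1$, consecutive letters of $c'$ satisfy $H$, and $(c_j,c'_j)\in V$ for $j\le|c|$. An infinite chain $\epsilon\to c^1\to c^2\to\cdots$ tiles a wedge. Hence such a chain exists exactly when a tiling does.

Let $\tau$ be a public event. For words $y,z$ of equal length $n$, put
$$[y,z]=a_{y_1}b_{z_1}\tau\cdots a_{y_n}b_{z_n}\tau .$$
In the next two proofs, supervisor 1 controls the events $a_\xi$ and does not observe the events $b_\xi$. Let $W_1$ be the set of words $y$ such that, in some outcome, supervisor 1 enables $a_{y_j}$ after $P_1(a_{y_1}\tau\cdots a_{y_{j-1}}\tau)$ for every $j$. Note that $\epsilon\in W_1$.

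Every non-empty prefix-closed language $W$ can be realized as $W_1$ in either of two situations. If supervisor 1 observes the events $a_\xi$, it enables those that keep the word in $W$. If it holds a coin, the coin selects $y\in W$, and the supervisor enables only $a_{y_j}$ in step $j\le|y|$, and nothing later.

**Proposition 2.** *If the intruder belongs to a fork, Problem 1 is undecidable for clocked plants.*

*Proof.* Let the fork be $\{0,1\}$. Assign the events $b_\xi$ to a sensor held by 0 and not by 1. Some sensor or coin is held by 1 and not by 0. In the first case assign the events $a_\xi$ to that sensor, and in the second make them hidden. Use

- demands $[c,c]\,?$ for $c\in\Delta^*$;
- alibis $[y,c]\,a_\xi\,?$ for $c\to y\xi$.

A team is a solution exactly when every $c\in W_1$ has some $c'\in W_1$ with $c\to c'$. Starting from $\epsilon$, this gives an infinite chain. Conversely, given a tiling of a quadrant, let $W_1$ consist of all finite prefixes of its rows. ∎

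**Proposition 3.** *If supervisors 1 and 2 form an unbridged fork, with $0\preceq1$ and $0\preceq2$, then Problem 1 is undecidable for clocked plants.*

*Proof.* Let $\xi$ range over $\Delta\cup\{\#,\dashv\}$. Some sensor or coin is held by 1 and not by 2, hence not by 0. Assign the events $a_\xi$ to it if it is a sensor, and make them hidden otherwise. Treat the events $b_\xi$ symmetrically, let supervisor 2 control them, and define $W_2$ like $W_1$.

The two supervisors hold disjoint sets of coins, so their outcomes can be combined freely. A plant string $[y,z]$ is therefore in the closed loop exactly when $y\in W_1$ and $z\in W_2$. Use

- demands $\tau^{n+2}\,?$ for $n\ge0$;
- alibis $[c\#{\dashv},\,c\#{\dashv}]\,?$ for $c\in\Delta^*$;
- forbidden strings $[c\#{\dashv},\,c'\#]\,\bot$ for $c,c'\in\Delta^*$ with $|c'|=|c|+1$ and $c\not\to c'$.

A solution provides, for each $n$, a word $c^n$ of length $n$ with $c^n\#{\dashv}\in W_1\cap W_2$. Since $c^{n+1}\#\in W_2$ and no forbidden string occurs, $c^n\to c^{n+1}$. Conversely, given an infinite chain, let both $W_1$ and $W_2$ be the prefix closure of $\{c^n\#{\dashv}:n\ge0\}$. ∎

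**Proposition 4.** *If supervisors 1 and 2 form a fork, with $1\preceq0$ and $2\preceq0$, then Problem 1 is undecidable for clocked plants.*

*Proof.* Neither supervisor holds a coin. For $i=1,2$, let $\beta_i$ be observed by $i$ and the intruder, but not by the other supervisor. Let $a_\xi$ and $b_\xi$, for $\xi\in\Delta$, be hidden events controlled by 1 and 2, respectively.

For $n,j\ge0$, the demands are $\tau^n\beta_i\tau^j\,?$. The alibis are $\tau^n\beta_1\tau^ja_\xi\,?$ and $\tau^n\beta_2\tau^jb_\xi\,?$. The forbidden strings are

- $\tau^n\beta_1\beta_2\tau^ja_\xi b_{\xi'}\bot$ for $\xi\ne\xi'$;
- $\tau^n\beta_1\tau^ja_\xi\tau a_{\xi'}\bot$ for $(\xi,\xi')\notin H$;
- $\tau^n\beta_1\tau\beta_2\tau^ja_\xi b_{\xi'}\bot$ for $(\xi,\xi')\notin V$.

The demands force supervisor $i$ to enable at least one tile after $\tau^n\beta_i\tau^j$. By the first family, both supervisors enable the same single tile. Place it in row $n$ and column $n+j$. The other two families say exactly that these tiles satisfy $H$ and $V$. A solution thus gives a tiling of a wedge, and any such tiling defines a solution. ∎

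In all three constructions, the number of consecutive non-public events is bounded, so the plants are clocked.

Suppose now that C1 fails. If the intruder belongs to a fork, Proposition 2 applies. Otherwise it is comparable with both members of an unbridged fork. It cannot lie between them, so Proposition 3 or 4 applies. This completes the proof of part 1 of Theorem 1.

### C. Plants without a Clock

**Proposition 5.** *If C1 holds and C2 fails, Problem 1 is undecidable for arbitrary plants.*

*Proof.* We reduce from the universality of rational relations, which is undecidable [22]. An instance consists of disjoint alphabets $\Delta_1,\Delta_2$ and a regular language $N$ over their union. It asks whether every pair in $\Delta_1^*\times\Delta_2^*$ equals $(P_{\Delta_1}(u),P_{\Delta_2}(u))$ for some $u\in N$.

Let supervisors 1 and 2 each hold a sensor that the other lacks. By C1 they hold a coin, so $0\preceq1$ and $0\preceq2$. The intruder therefore holds neither sensor. Assign $\Delta_i\cup\{\dashv_i\}$ to the sensor of $i$, and let $i$ control these events. Use

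- the single demand $?$;
- alibis $y\,{\dashv_1}\,z\,{\dashv_2}\,?$ for $y\in\Delta_1^*$ and $z\in\Delta_2^*$;
- forbidden strings $u\,{\dashv_1}{\dashv_2}\,\bot$ for $u\in N$.

In a solution, some outcome permits an alibi with a pair $(y,z)$. That outcome also permits every forbidden string whose part $u$ has projections $y$ and $z$. Hence $(y,z)$ is outside the relation. Conversely, for a pair outside the relation, let the supervisors permit exactly the prefixes of $y\,{\dashv_1}$ and of $z\,{\dashv_2}$. This is a solution. ∎

For the last reduction, a *reset machine* is a finite control graph with an initial location and finitely many counters, one of which is called $b$. Each edge, or *instruction*, either resets a counter to zero or moves one unit from a non-zero counter to a different counter. The following is a variant of a result of [17].

**Lemma 9.** *It is undecidable whether, for some $n\ge1$, a reset machine has an infinite run starting with $b=n$ and all other counters zero.*

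*Proof.* Take a deterministic two-counter machine started with $c_1=c_2=0$, and add counters $b$ and $c_3$. Simulate an increment by a move from $b$, a decrement by a move to $b$, and the zero branch of a test by a reset. Precede each simulated step by a move from $b$ to $c_3$. At the halting location, allow any number of moves from $c_1,c_2,c_3$ to $b$. Then reset these three counters and restart.

If the given machine halts, a large $n$ allows its computation to be repeated forever. Conversely, along an infinite run the sum of the counters never increases, so eventually only zero counters are reset. Each simulation phase is finite because $c_3$ grows, and each refill phase is finite because $b$ grows. A sufficiently late simulation phase is therefore a correct halting computation. ∎

**Proposition 6.** *If C3 fails, Problem 1 is undecidable for arbitrary plants.*

*Proof.* Let supervisor 1 be coinless and hold a sensor that the intruder lacks. Assign an event $\alpha$ to this sensor. Given a reset machine, make its instructions public events. Add hidden events $e$ and $e_\iota$, one for each instruction $\iota$. Supervisor 1 controls $\alpha$ and the hidden events.

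Below, $p$ ranges over the paths of the control graph from its initial location, and $u,u'$ range over non-empty strings of instructions. For $p=\iota_1\cdots\iota_m$, put $\hat p=e_{\iota_1}\iota_1\cdots e_{\iota_m}\iota_m$.

Units in the counters are represented by private histories called *tokens*. The strings $\alpha^j$, $j\ge1$, are tokens of $b$. If $p$ ends with a move, then $p\alpha$ is a token of the target counter of that move. Let $y$ range over tokens, and use the following regular languages, with $j\ge1$.

| Demands | Alibis | Forbidden strings |
|---|---|---|
| $?_1$ | $\alpha^je\,?_1$ | $\alpha^je\,\alpha\bot$ |
| $\hat p\,?_2$ | $\hat p\,e_\iota\,?_2$, where $p\iota$ is a path | none |
| $\hat p\,?_3$, where $p$ ends with a move | $y\,u\,e\,?_3$, where $u$ ends with a move out of the counter of $y$ and never resets that counter | $y\,u\,e\,u'e\,\bot$ |

Suppose that a solution exists. By the first row, the closed loop contains $\alpha^ne$ for some $n\ge1$, and $\alpha$ is disabled after the observation $\alpha^n$. So it contains $\alpha^j$ only for $j\le n$. By the second row, there is an infinite path such that $\hat p$ is in the closed loop for each of its finite prefixes $p$.

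By the third row, every move on this path is *paid for* by a token $y$ of its source counter. That is, $yue$ is in the closed loop, where $P_0(y)u$ is the path up to and including the move. The token is initial or was created by an earlier move, and its counter has not been reset since.

No token pays twice. Indeed, suppose that $yue$ and $yuu'e$ are both in the closed loop. The supervisor is deterministic and does not observe $e$, so it also permits the forbidden string $yueu'e\bot$.

Thus, counted from the last reset of a counter, the moves out of it never outnumber the units put into it. The path is an infinite run from $b=n$.

Conversely, take an infinite run from $b=n$ along $\iota_1\iota_2\cdots$. Name the initial units $\alpha,\dots,\alpha^n$. Let each move $\iota_m$ consume one named unit of its source counter and create the unit $\iota_1\cdots\iota_m\alpha$. The supervisor enables exactly

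- $\alpha$ after $\alpha^j$ for $0\le j<n$, and after each $\iota_1\cdots\iota_m$ with $m\ge1$;
- $e_{\iota_{m+1}}$ after $\iota_1\cdots\iota_m$, for $m\ge0$;
- $e$ after $\alpha^n$, and after $yu$ whenever $P_0(y)u=\iota_1\cdots\iota_m$ and $\iota_m$ consumes $y$.

The demands in the closed loop are $?_1$ and those along the chosen path, and each has an alibi. No forbidden string of the first row occurs, since $\alpha$ is disabled after $\alpha^n$. An observation $yu$ determines $y$ as its prefix up to the last $\alpha$, and each token is consumed at most once. Hence no forbidden string of the third row occurs either. The claim follows from Lemma 9. ∎

Propositions 2–6 show that each of C1, C2 and C3 is necessary for arbitrary plants. This completes the proof of Theorem 1.

## VII. Conclusion

We classified the architectures of sensors and coins for which opacity enforcing control with known policies is decidable, both for clocked plants and for arbitrary plants. On clocked plants, incomparable information is harmless exactly when the parties concerned share a coin. In all decidable cases, finite-state supervisors suffice.

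The results concern logical opacity. They give no bound on the probability of an alibi, and they use the supervisors' freedom to disable all controllable events, so they do not cover non-blocking control. We have also given no complexity bound for the procedure of Section V-B. Classifying architectures under probabilistic or non-blocking requirements is a natural next step.
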